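# Valid Tapers for Interpolation of Matérn Fields at Random Locations

Claude

*Autonomous unpublished manuscript*

A covariance taper is normally chosen to be at least as smooth at the origin as the covariance it multiplies. We ask what this smoothness actually decides. Consider a Matérn field of smoothness $\nu$, observed without noise at independent uniform locations in a bounded open subset of $\mathbb R^d$. Call a fixed taper valid if tapered kriging is asymptotically efficient and its nominal variance is asymptotically a constant multiple of the true one. Among stationary tapers supported within the lags of the domain, we characterize the valid ones by a condition on the volumes of spectral level sets. If such a taper is isotropic with principal irregular term of order $a$, it is always valid when $a>2\nu$ and never valid when $a\le 2\nu(d-1)/d$. Between these thresholds, a valid taper and an inefficient taper can have the same principal irregular term. In particular, a valid taper can be rougher than the field. In three dimensions, the spherical taper and two standard Wendland tapers are inefficient when $a=2\nu$.

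Keywords: asymptotic optimality, covariance tapering, infill asymptotics, kriging, principal irregular term.

## 1 Introduction

Multiplying a covariance by a compactly supported correlation function puts zeros into the kriging equations. Furrer, Genton and Nychka (2006) showed that, for Matérn fields and suitable tapers, this costs nothing asymptotically. Their condition is a pointwise bound on the spectral density of the taper. They asked for a condition on the taper itself, and conjectured a central role for its principal irregular term (PIT), the first term at the origin that is not an even power. They also expected that some differentiability away from the origin would be needed.

It seems to have been taken for granted that a taper rougher than the field must fail, since the tapered model then has the wrong local behavior. We show that at random locations it need not fail, and we determine how rough an isotropic taper can be. Both facts follow from a necessary and sufficient condition for validity.

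### 1.1 Prediction with a Taper

Let $Z$ be a mean zero random field on $\mathbb R^d$ with Matérn covariance
$$K(x)=\int e^{i\omega\cdot x}f(\omega)\,d\omega,\qquad f(\omega)\propto(\alpha^2+|\omega|^2)^{-\nu-d/2},\qquad K(0)=1,$$
where $\alpha,\nu>0$. A *taper* is a real, continuous, compactly supported, positive definite function $T$ with $T(0)=1$. Write $f_T$ for its spectral density. The tapered covariance $K_{\rm tap}=KT$ has spectral density $g=f*f_T$.

For a finite set $X$ and $x\notin X$, identify the error of a linear predictor of $Z(x)$ with the measure $e=\delta_x-\sum_{y\in X}w_y\delta_y$. Let $\|e\|_{\tilde K}^2$ be its variance under a covariance $\tilde K$, and let $e_{\tilde K}$ minimize this variance. The nominal variance and the actual mean squared error of kriging with $\tilde K$ are
$$\varrho(x,X,\tilde K)=\|e_{\tilde K}\|_{\tilde K}^2,\qquad {\rm MSE}(x,X,\tilde K)=\|e_{\tilde K}\|_K^2 .$$
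By orthogonality, every error $e$ satisfies
$$\|e\|_{\tilde K}^2=\varrho(x,X,\tilde K)+\|e-e_{\tilde K}\|_{\tilde K}^2. \tag{1}$$

Let $D$ be a nonempty bounded open set, and let $X_N=\{x_1,\dots,x_N\}$ consist of independent uniform points of $D$. We call $T$ *efficient* if, for every $x\in D$,
$$\frac{{\rm MSE}(x,X_N,K_{\rm tap})}{{\rm MSE}(x,X_N,K)}\to1\quad\text{in probability as }N\to\infty. \tag{2}$$
We call it *valid with constant* $\gamma\in(0,\infty)$ if in addition, for every $x\in D$,
$$\frac{\varrho(x,X_N,K_{\rm tap})}{{\rm MSE}(x,X_N,K)}\to\gamma\quad\text{in probability}. \tag{3}$$
These are the two conclusions of the Taper Theorem of Furrer *et al.* (2006), for the random design used in their experiments.

### 1.2 Tapering and Misspecified Covariances

The Taper Theorem rests on a result of Stein (1993), which gives both limits along every dense sequence under the Tail Condition $g(\omega)/f(\omega)\to\gamma$. Further sufficient conditions for tapered or compactly supported models were given by Kaufman *et al.* (2008), Stein (2013) and Bevilacqua *et al.* (2019). The analysis of powers of a correlation function by Bevilacqua and Araya (2026) also proceeds through a convergent spectral ratio. Xiang *et al.* (2026) study convergence rates when the support shrinks, whereas our taper is fixed.

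The closest converse result is due to Kirchner and Bolin (2022). They characterize optimality that is uniform over all linear functionals, for all admissible observation schemes. Their conditions force the two models to assign comparable variances to every functional, and so exclude rough tapers. We obtain a different answer for prediction at a point from random point data.

The anomalous behavior of the spherical covariance in three dimensions goes back to Stein and Handcock (1989); see also Stein (1999). Furrer *et al.* (2006, Appendix B) note that the normalized spectral tails of their tapers have no limit in that dimension. We show that this destroys efficiency.

### 1.3 Outline

We address two questions.

**Question A.** Exactly which tapers are valid?

**Question B.** How much of the answer can be read from the PIT?

Section 2 answers both. Section 3 constructs rough valid tapers and classifies the spherical and Wendland tapers. Section 4 discusses the limits of the results. The proofs are in the appendices.

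## 2 Characterization of Valid Tapers

Throughout, $c$ and $C$ are positive constants that may change from line to line, and
$$p=\frac d{2\nu+d},\qquad \beta=\frac{2\nu}d=\frac1p-1 .$$
Because $\nabla\log f$ is bounded, every taper satisfies
$$f(\omega+\xi)\le e^{C|\xi|}f(\omega),\qquad g(\omega+\xi)\le e^{C|\xi|}g(\omega),\qquad g\ge c_0f \tag{4}$$
for some $c_0>0$.

### 2.1 Level Sets of the Spectral Error

The set $\{f>t\}$ has volume of order $t^{-p}$ as $t\to0$. We require the corresponding set for the spectral error to be smaller.

**Level Set Condition.** *For a given $\gamma\in(0,\infty)$,*
$${\rm vol}\{\omega:|g(\omega)-\gamma f(\omega)|>t\}=o(t^{-p})\qquad(t\to0).$$

Intuitively, $N$ observations resolve a set of frequencies of volume about $N$, which corresponds to the level $t=N^{-1/p}$. A spectral error on a set of volume $o(N)$ acts like $o(N)$ unnecessary regression coefficients. Estimating them costs little, however large their assumed variances are.

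It is convenient to work with
$$J_t(\varphi)=t^{p-1}\int\min(|\varphi|,t)\,d\omega=t^{p-1}\int_0^t{\rm vol}\{|\varphi|>u\}\,du .$$
Since $p<1$, the Level Set Condition is equivalent to $J_t(g-\gamma f)\to0$. The functional $J_t$ is countably subadditive, and for all $u,t>0$,
$$J_t(u\varphi)\le\max(1,u)J_t(\varphi),\qquad J_t(uf)\le Cu^p. \tag{5}$$
For integrable $\varphi$, splitting the integral at $|\omega|^d=\epsilon t^{-p}$ shows that
$$\int_{|\omega|>R}|\varphi|=o(R^{-2\nu})\quad\Longrightarrow\quad J_t(\varphi)\to0. \tag{6}$$
In particular, the Tail Condition implies the Level Set Condition.

Kriging in $D$ uses only lags in $D-D=\{x-y:x,y\in D\}$. For the converse results we therefore assume the following.

**Range Condition.** *The support of $T$ is contained in $D-D$.*

For an isotropic taper of range $\theta$ on the open unit cube, this says that $\theta<1$.

### 2.2 The Characterization Theorem

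**Proposition 2.1.** *A taper that satisfies the Level Set Condition is valid, with the same constant $\gamma$.*

In the other direction, efficiency alone forces the condition up to a slowly changing normalization.

**Proposition 2.2.** *Assume the Range Condition, and assume (2) for almost every $x\in D$. Then there are numbers $\gamma(t)\ge c_0$, with $\gamma(t)=t^{-o(1)}$, such that*
$$J_t\big(g/\gamma(t)-f\big)\to0\qquad(t\to0).$$
*If (3) also holds, then $\gamma(t)\to\gamma$.*

Both propositions are proved in Appendix A by considering all leave-one-out predictions at once. They lead to the answer to Question A.

**Theorem 2.3.** (Characterization Theorem) *Under the Range Condition, the following are equivalent for each $\gamma\in(0,\infty)$.*

(a) *$T$ is valid with constant $\gamma$.*

(b) *The Level Set Condition holds with constant $\gamma$.*

(c) *The $j$th singular value of the operator on $L^2(D)$ with kernel $(K_{\rm tap}-\gamma K)(x-y)$ is $o(j^{-1-2\nu/d})$.*

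The next result needs no isotropy, no strict positivity of $f_T$ and no assumption away from the origin.

**Corollary 2.4.** *If $\int_{|\omega|>R}f_T=o(R^{-2\nu})$, then the Level Set Condition holds and $T$ is valid, both with $\gamma=1$. For $\nu<1$ it suffices that $1-T(x)=o(|x|^{2\nu})$ as $x\to0$.*

For example, a product of triangular functions of the coordinates is valid for $\nu<1/2$. When $d\ge2$, its ratio $g/f$ is unbounded along the axes.

### 2.3 The Principal Irregular Term

Following Matheron (1971), an isotropic correlation function has *PIT $b|x|^a$, of order $a$,* if it equals
$$P(|x|^2)+b|x|^a+o(|x|^a)\qquad(x\to0).$$
Here $P$ is a polynomial, $b\ne0$, and $a>0$ is not an even integer. For noninteger $\nu$, the PIT of $K$ has order $2\nu$. The following theorem, proved in Appendix B, answers Question B.

**Theorem 2.5.** *Let $a>0$ not be an even integer. Consider the isotropic tapers that satisfy the Range Condition and have a PIT of order $a$.*

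(i) *If $a>2\nu$, all of them are valid, with $\gamma=1$.*

(ii) *If $2\nu(d-1)/d<a\le2\nu$, there are two of them with the same PIT, one valid with $\gamma=1$ and the other not efficient.*

(iii) *If $a\le2\nu(d-1)/d$, none is valid. If the inequality is strict, none is efficient.*

## 3 Rough Tapers and Standard Tapers

### 3.1 Constructing Rough Valid Tapers

Let $T_0$ be an infinitely differentiable isotropic taper with small support, such as a normalized self-convolution of a radial bump function. Let $\Omega_d(|x|)$ be the characteristic function of the uniform distribution on the unit sphere of $\mathbb R^d$. For $\rho_0>0$ put
$$T(x)=T_0(x)\sum_{j\ge0}w_j\,\Omega_d(\rho_j|x|),\qquad \rho_j=\rho_0e^{\sqrt j},\quad w_j=e^{-a\sqrt j}-e^{-a\sqrt{j+1}}. \tag{7}$$
This is the valid taper in Theorem 2.5(ii). The radii are close enough together to produce an exact PIT of order $a$. They are also sparse enough for the roughness to occupy little volume in frequency. Isotropy forces the roughness to fill whole spheres, which explains the factor $(d-1)/d$.

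The taper (7) does not depend on $\nu$ or $\alpha$. With $a=1$ it is linear at the origin, like the spherical taper. On the line it is nevertheless valid for *every* Matérn field. In the plane it is valid exactly when $\nu<1$.

### 3.2 The Spherical and Wendland Tapers

**Corollary 3.1.** *Under the Range Condition, the tapers in Table 1 are valid for the listed values of $\nu$. For all other $\nu$ they are not efficient.*

Table 1: Standard tapers, with $r=|x|/\theta$. The number $\kappa$ is the relative amplitude of the spectral oscillation when $d=3$.

| Taper | $T$ | $a$ | $\kappa$ | Valid, $d=1,2$ | Valid, $d=3$ |
|---|---|---|---|---|---|
| Spherical | $(1-r)_+^2(1+r/2)$ | 1 | $1$ | $\nu\le1/2$ | $\nu<1/2$ |
| Wendland$_1$ | $(1-r)_+^4(1+4r)$ | 3 | $-1/4$ | $\nu\le3/2$ | $\nu<3/2$ |
| Wendland$_2$ | $(1-r)_+^6(1+6r+35r^2/3)$ | 5 | $1/8$ | $\nu\le5/2$ | $\nu<5/2$ |

The November 2005 version of Furrer *et al.* (2006) states the Taper Theorem under the condition $0<f_T\le M(1+|\omega|^2)^{-\nu-d/2-\epsilon}$, with $\epsilon\ge0$. For $d=3$ and $a=2\nu$, both Wendland tapers satisfy this with $\epsilon=0$ (Wendland, 1998). Independent uniform points are almost surely dense, so Corollary 3.1 shows that the case $\epsilon=0$ of that statement is false. The case $\epsilon>0$ and the planar applications are unaffected.

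## 4 Discussion

At random locations, a PIT of order above $2\nu$ is enough for validity, as the conjecture of Furrer *et al.* (2006) suggests. It is not necessary, and a PIT of order exactly $2\nu$ is not sufficient. For three-dimensional data, the practical conclusion is to take a taper from Table 1 with $a$ strictly above $2\nu$.

The results are limits without rates, and we make no claim about the finite sample performance of (7). Sufficiency is proved for uniform random locations, not for every dense sequence. For efficiency without (3), Proposition 2.2 gives only a necessary condition. Regular grids and measurement error are not treated.

## Appendix A: Proofs

Let $\Pi_n$, $n>0$, be Poisson processes of intensity $n$ on $\mathbb R^d$, coupled to increase with $n$. We take $x_1,x_2,\dots$ to be the points in $D$ in order of arrival; they are independent of the arrival times. Put $t_n=n^{-1/p}$, so that $t_n^{1-p}=nt_n=n^{-\beta}$.

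For a finite measure $m$, let $F[m]$ be the operator on $L^2(m)$ with kernel $F(x-y)$. A finite set stands for its counting measure, and a region for its Lebesgue measure.

### A.1 Negligible Matrices

For a matrix or compact operator $M$ with singular values $s_j(M)$, define
$$\Psi_t(M)=\sum_j\min(s_j(M),t)=\inf_{M=M_1+M_2}\big(t\operatorname{rank}M_1+\|M_2\|_1\big),$$
where $\|\cdot\|_1$ is the trace norm. The second form shows that $\Psi_t$ is subadditive. Also $\Psi_t(UMU')\le\max(1,\|U\|\|U'\|)\Psi_t(M)$.

Consider random matrices indexed by $n$, of expected dimension $O(n)$. Call $M$ *negligible* if $E\Psi_1(M)=o(n)$, or equivalently if $E\#\{j:s_j(M)>\epsilon\}=o(n)$ for every $\epsilon>0$. Call it *tame* if
$$\lim_{u\to\infty}\limsup_{n\to\infty}n^{-1}E\#\{j:s_j(M)>u\}=0 .$$
By the singular value inequalities for sums and products, both classes are closed under sums, products and taking submatrices. The product of a tame and a negligible matrix is negligible. This calculus is borrowed from the theory of Toeplitz-like matrices (Tyrtyshnikov, 1996; Garoni and Serra-Capizzano, 2017).

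For positive quantities attached to sites, write $u_i\approx v_i$ if $E\#\{i:|u_i/v_i-1|>\epsilon\}=o(n)$ for every $\epsilon>0$. The Mecke formula (Last and Penrose, 2017, Theorem 4.1) states that, for $h\ge0$,
$$E\sum_{y\in\Pi_n}h(y,\Pi_n\setminus\{y\})=n\int Eh(y,\Pi_n)\,dy .$$
Hence, for leave-one-out quantities, $\approx$ is equivalent to convergence of the ratio in probability at an independent uniform location.

### A.2 Covariance Matrices

Fix a bounded open set $V$. Put $Y=\Pi_n\cap V=\{y_i\}$ and $A=n^\beta K[Y]$, with $n\ge1$.

Let $F$ be continuous and supported in a compact set $E_0$, with integrable spectral density $\varphi$ of any sign. For $L>0$ and $\Gamma=(2\pi/L)\mathbb Z^d$, Poisson summation gives
$$F_\xi(x):=\sum_{l\in\mathbb Z^d}F(x+Ll)e^{-i\xi\cdot(x+Ll)}=(2\pi/L)^d\sum_{k\in\Gamma}\varphi(\xi+k)e^{ik\cdot x}. \tag{8}$$
The series converges absolutely for almost every $\xi\in[0,2\pi/L)^d$. The following is a singular value estimate of the kind studied by Birman and Solomyak (1977).

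**Lemma A.1.** *For all $t,u>0$, with $C$ depending only on $V$ and $E_0$,*
$$\Psi_t(F[V])\le Ct^{1-p}J_t(\varphi),\qquad E\Psi_u(n^\beta F[Y])\le Cnu^{1-p}J_{ut_n}(\varphi).$$

*Proof.* Choose $L$ so large that only $l=0$ contributes to (8) on $V-V$. For a measure $m$ on $V$ of mass $|m|$, the operator $F[m]$ is then unitarily equivalent to $F_\xi[m]$. The latter is a sum of rank one operators with norms $|m|(2\pi/L)^d|\varphi(\xi+k)|$. Subadditivity and averaging over $\xi$ give
$$\Psi_t(F[m])\le\int\min\big(|m||\varphi|,(L/2\pi)^dt\big)\,d\omega .$$
Both claims follow, the second by Jensen's inequality. □

Let $\chi\in C_c^\infty$ be even and equal to 1 near 0. Then $(1-\chi)K$ is a Schwartz function. By (6), the spectral density $f_\chi$ of $\chi K$ satisfies
$$|f_\chi|\le Cf,\qquad J_t(f-f_\chi)\to0. \tag{9}$$
Taking $\chi=1$ on $V-V$ allows us to apply Lemma A.1 to kernels involving $K$.

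Write $\varrho_i(Y,\tilde K)=\varrho(y_i,Y\setminus\{y_i\},\tilde K)$. This is the reciprocal of the $i$th diagonal entry of $\tilde K[Y]^{-1}$. The corresponding error is $\varrho_i(Y,\tilde K)$ times the $i$th column of that inverse (Dubrule, 1983). Let $q_i$ be the smaller of $n^{-1/d}$ and the distance from $y_i$ to its nearest neighbor, and put
$$Q={\rm diag}\big((n^{1/d}q_i)^\nu\big)\le I,\qquad H={\rm diag}\big(1/(A^{-1})_{ii}\big).$$
The first part of the next lemma is a local form of the usual separation bound (Schaback, 1995).

**Lemma A.2.** *We have $A\ge cQ^2$. The matrices $A$, $A^{-1}$, $Q^{-1}$, $H$ and $H^{-1}$ are tame.*

*Proof.* The reproducing kernel Hilbert space $\mathcal H$ of $K$ is the Sobolev space of order $\nu+d/2$. The quantity $v^{\mathsf T}K[Y]^{-1}v$ is the least squared $\mathcal H$-norm of an interpolant of $v$. Take $\psi$ smooth, supported in $\{|x|<1/2\}$, with $\psi(0)=1$. The terms of the interpolant $\sum v_i\psi((x-y_i)/q_i)$ have disjoint supports. Its squared Sobolev norm of integer order $k$ is therefore at most $C\sum v_i^2q_i^{d-2k}$. Interpolation between integer orders extends this to $k=\nu+d/2$. Thus $A^{-1}\le CQ^{-2}$.

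The Mecke formula gives $E\#\{i:n^{1/d}q_i<\eta\}\le C\eta^dn$ for $\eta<1$. Hence $Q^{-1}$, $A^{-1}$ and $H^{-1}$ are tame. Lemma A.1, (5) and (9) give $E\#\{j:s_j(A)>u\}\le Cnu^{-p}$, so $A$ is tame.

Finally, suppose $k$ diagonal entries of $A^{-1}$ are below $1/u$. The corresponding principal submatrix has at least $k/2$ eigenvalues below $2/u$. By interlacing, $A$ has at least $k/2$ eigenvalues above $u/2$. Hence $H$ is tame. □

### A.3 Sufficiency

**Lemma A.3.** (i) *Under the Level Set Condition, $\varrho_i(Y,K_{\rm tap}+\tau K)\approx(\gamma+\tau)\varrho_i(Y,K)$ for each fixed $\tau\ge0$.*

(ii) *If $n'\ge n$, $n'/n\to1$ and $Y'=\Pi_{n'}\cap V$, then $\varrho_i(Y',K)\approx\varrho_i(Y,K)$ over the sites of $Y$.*

*Proof.* Suppose that $P-A^{-1}$ is negligible and that $0\le P,A^{-1}\le C\tilde Q^{-2}$, where $\tilde Q\le I$ is positive and diagonal with tame inverse. Then $M=\tilde Q(P-A^{-1})\tilde Q$ is negligible and bounded in norm, so
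$$E\sum_i|M_{ii}|\le E\|M\|_1=o(n).$$
Since $P_{ii}/(A^{-1})_{ii}-1=M_{ii}\tilde Q_{ii}^{-2}H_{ii}$, tameness gives $P_{ii}\approx(A^{-1})_{ii}$.

For (i), let $B=n^\beta(K_{\rm tap}+\tau K)[Y]/(\gamma+\tau)$. By Lemma A.1 and (9), $B-A$ is negligible. By (4), $B^{-1}\le CA^{-1}$. Hence $B^{-1}-A^{-1}=B^{-1}(A-B)A^{-1}$ is negligible. Take $P=B^{-1}$ and $\tilde Q=Q$.

For (ii), let $P$ be the restriction of $(n^\beta K[Y'])^{-1}$ to $Y$. By the Schur complement formula, $P-A^{-1}$ has rank at most $\#(Y'\setminus Y)$, whose mean is $o(n)$. Take for $\tilde Q$ the restriction to $Y$ of the matrix $Q$ belonging to $Y'$. □

We also need a weak form of the screening effect (compare Stein, 2002).

**Lemma A.4.** *Let $U$ be an open ball centered at $x$. Let $Y_j\not\ni x$ be finite sets such that each nonempty open subset of $U$ meets $Y_j$ for all large $j$. Then $\varrho(x,Y_j,K)/\varrho(x,Y_j\cap U,K)\to1$.*

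*Proof.* By duality, $\varrho(x,X,K)^{1/2}$ is the maximum of $v(x)$ over all $v$ in the unit ball of $\mathcal H$ that vanish on $X$. Let $v_j$ be the maximizer for $X=Y_j\cap U$. It lies in the span of the functions $K(\cdot-y)$, $y\in U$. The unit ball of $\mathcal H$ is equicontinuous, so every weak limit point of $(v_j)$ vanishes on $U$ and is orthogonal to that span. Hence $v_j\to0$ weakly.

Choose $\psi\in C_c^\infty(U)$ with $0\le\psi\le1$ and $\psi(x)=1$. Up to a constant factor, $\|v\|_{\mathcal H}=\|\Lambda v\|_{L^2}$, where $\Lambda$ is the Fourier multiplier $f^{-1/2}$. The operator $\Lambda\psi\Lambda^{-1}-\psi$ has Fourier kernel bounded by
$$C|\hat\psi(\omega-\xi)|(1+|\omega-\xi|)^{\nu+d/2+1}(1+|\xi|)^{-1}.$$
It is Hilbert–Schmidt on $|\xi|\le R$ and has norm $O(1/R)$ on $|\xi|>R$, so it is compact. Therefore $\|\psi v_j\|_{\mathcal H}\le1+o(1)$. As $\psi v_j$ vanishes on all of $Y_j$, the ratio is at least $1-o(1)$. It is at most 1 by monotonicity. □

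*Proof.* (Proposition 2.1) Fix $x\in D$ and put $n_\pm=(N\pm N^{2/3})/{\rm vol}(D)$. Let $W_\pm$ be open balls centered at 0, and let $z_\pm$ be uniform on $\frac12W_\pm$, independently of the Poisson processes. With $W_-$ small and $W_+$ large, the sets $V_\pm=W_\pm+x-z_\pm$ always satisfy $V_-\subset D\subset V_+$. With probability tending to one,
$$\Pi_{n_-}\cap V_-\subset X_N\subset\Pi_{n_+}\cap V_+. \tag{10}$$

By translation invariance, predicting at $x$ from $\Pi_n\cap V_\pm$ is equivalent in law to predicting at $z_\pm$ from $\Pi_n\cap W_\pm$. Lemma A.3(i) and the Mecke formula therefore give
$$\varrho(x,\cdot\,,K_{\rm tap}+\tau K)/\varrho(x,\cdot\,,K)\to\gamma+\tau \tag{11}$$
in probability for both outer designs in (10). The variances $\varrho(x,\cdot\,,K)$ of these two designs have ratio tending to 1 in probability. Indeed, Lemma A.4 lets us replace $V_+$ by $V_-$, and Lemma A.3(ii) then lets us replace $n_+$ by $n_-$. Since $\varrho$ is monotone in the design, (11) holds for $X_N$. The case $\tau=0$ is (3).

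Now take $\tau=\gamma$, and let $e$ be the optimal error under $K_{\rm tap}+\gamma K$. Suppressing $x$ and $X_N$, (1) gives
$$\varrho(K_{\rm tap}+\gamma K)=\varrho(K_{\rm tap})+\gamma\varrho(K)+\|e-e_{K_{\rm tap}}\|_{K_{\rm tap}}^2+\gamma\|e-e_K\|_K^2 .$$
By (11), the last two terms are $o_P(\varrho(K))$. Since $g\ge c_0f$, so is $\|e_{K_{\rm tap}}-e_K\|_K^2$. By (1), this is (2). □

### A.4 Necessity

The Range Condition enters only through the following lemma.

**Lemma A.5.** *Let $E_0\subset D-D$ be compact, let $L$ be sufficiently large, and put $W=[0,L)^d$. For continuous $F$ supported in $E_0$,*
$$\Psi_t(F_\xi[W])\le C\Psi_t(F[D]),\qquad E\Psi_t(F_\xi[\Pi_n\cap W])\le C\,E\Psi_t(F[\Pi_n\cap D]),$$
*where $C$ does not depend on $F$, $\xi$, $t$ or $n$.*

*Proof.* By compactness, there is $\epsilon>0$ such that every point of $E_0$ is a difference of two points of $D$ at distance more than $\epsilon$ from $\partial D$. Partition $W$ into cubes $W_j$ of diameter less than $\epsilon$. The kernel $F_\xi(x-y)$ is a finite sum of blocks, indexed by $x\in W_j$, $y\in W_k$ and the integer vector $l$ in (8). The exponential factors do not affect the singular values of a block.

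For a nonzero block, $W_j+Ll-W_k$ meets $E_0$. A common translation therefore carries both $W_j+Ll$ and $W_k$ into $D$. For large $L$, either $j\ne k$ and these cubes are disjoint, or $j=k$ and $l=0$. Thus the block is a copy of a block of $F[D]$, or a copy in law of a block of $F[\Pi_n\cap D]$. Subadditivity finishes the proof. □

*Proof.* (Proposition 2.2) Take $V=D$, so that $Y=\Pi_n\cap D$. By conditioning on $\#Y$ and dominated convergence, (2) holds for the design $Y$ at an independent uniform location. Put
$$r(x,X)=\frac{\varrho(x,X,K_{\rm tap})}{\varrho(x,X,K)}\ge c_0,\qquad R={\rm diag}\big(r(y_i,Y\setminus\{y_i\})\big),\qquad B=n^\beta K_{\rm tap}[Y].$$

*Step 1: $R^{-1}B-A$ is negligible.* Let
$$M_0=A^{1/2}(B^{-1}R-A^{-1})H^{1/2}.$$
By (1) and the leave-one-out formulas, the squared length of its $i$th column is the leave-one-out MSE ratio at $y_i$, minus one. Subadditivity over the columns shows that $M_0$ is negligible.

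Put $M=AB^{-1}R$. Then $M-I=A^{1/2}M_0H^{-1/2}$ is negligible. In expectation, $M$ thus has $o(n)$ singular values below $1/2$, so $M^{-1}$ is tame. Hence $R^{-1}B-A=M^{-1}(I-M)A$ is negligible.

*Step 2: overlapping samples have the same ratios.* Let $Y'$ be a Poisson process on $D$ of intensity $n'\in[n,2n]$, coupled to $Y$ in any way. Fix $z\in\mathbb R^d$ and let $S=\{i:y_i+z\in Y'\}$. For $i\in S$ put $R'_{ii}=r(y_i+z,Y'\setminus\{y_i+z\})$. We claim that $R_{ii}\approx R'_{ii}$ on $S$.

By Step 1 and stationarity, both $R^{-1}B-A$ and $R'^{-1}B-A$ are negligible when restricted to $S$. Restrict further to $S_1=\{i\in S:R_{ii}\le(1-\epsilon)R'_{ii}\}$, and put $\Theta=R'^{-1}R$ there. Then
$$(I-\Theta)A=\Theta(R^{-1}B-A)-(R'^{-1}B-A)$$
is negligible on $S_1$. So the restriction of $A$ to $S_1$ is negligible. Its inverse is tame, because $A\ge cQ^2$. The identity matrix on $S_1$ is therefore negligible, that is, $E\#S_1=o(n)$. Exchanging $R$ and $R'$ proves the claim.

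*Step 3: the ratio is asymptotically deterministic.* Let $x$ be an independent uniform point of $D$. Write $\sim$ when a ratio tends to 1 in probability. We apply Step 2 and the Mecke formula to three couplings.

First, for an independent copy $Y''$ of $Y$,
$$r(x,Y)\sim r(x,Y\cup Y'')\sim r(x,Y'').$$
The outer terms are conditionally independent and identically distributed given $x$. Hence $r(x,Y)\sim m_n(x)$, where $m_n(x)$ is the smallest conditional median.

Second, compare $\Pi_n\cap D$ with $(\Pi_n+z)\cap D$. For each $z$, we obtain $m_n(x+z)/m_n(x)\to1$ in measure on $D\cap(D-z)$. Integrating over $z$ shows that $m_n(y)/m_n(x)\to1$ in measure on $D\times D$. If $\gamma_n$ is a median of $m_n(x)$, it follows that $r(x,Y)\sim\gamma_n\ge c_0$.

Third, the inclusion $\Pi_n\subset\Pi_{n'}$ gives $\gamma_{n'}/\gamma_n\to1$ for every choice of $n'\in[n,2n]$, and hence uniformly. Therefore $\gamma_{\lambda n}/\gamma_n\to1$ for each $\lambda>0$, and $\gamma_n=n^{o(1)}$. Under (3), $\gamma_n\to\gamma$.

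Set $\gamma(t_n)=\gamma_n$. Since $R/\gamma_n-I$ is negligible, Step 1 yields
$$B/\gamma_n-A\ \text{ is negligible}. \tag{12}$$

*Step 4: $J_{t_n}(g/\gamma_n)$ is bounded.* Denote this number by $J$. Let $F$ be the correlation function with spectral density $n^\beta\min(g/\gamma_n,t_n)/J$. This density is at most $1/(nJ)$. By Plancherel's theorem, the Frobenius norm satisfies
$$E\|F[Y]-I\|_2^2\le n^2\,{\rm vol}(D)\int|F|^2\le Cn/J .$$
Also $B/\gamma_n\ge JF[Y]$. The expected number of eigenvalues of $B/\gamma_n$ above $J/2$ is thus at least $n\,{\rm vol}(D)-Cn/J$. By (12), $B/\gamma_n$ is tame, so $J$ stays bounded as $n\to\infty$.

Using $\gamma_{\lambda n}/\gamma_n\to1$, we obtain a constant $C$ such that
$$\limsup_{n\to\infty}J_{\eta t_n}(g/\gamma_n+f)\le C\qquad\text{for every }\eta>0. \tag{13}$$

*Step 5: return to the spectral density.* We compare a random kernel matrix with its operator, in the spirit of Koltchinskii and Giné (2000). Choose $\chi$ in (9) with support in $D-D$. Put
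$$F=K_{\rm tap}/\gamma_n-\chi K,\qquad \varphi=g/\gamma_n-f_\chi .$$
These functions $F$ are supported in one compact subset of $D-D$. Fix $\eta\in(0,1)$ and $\lambda\ge1$, and write $t=t_n$ and $m=\lambda n$. We have
$$F=\frac{\gamma_m}{\gamma_n}\Big(\frac{K_{\rm tap}}{\gamma_m}-K\Big)+\Big(\frac{\gamma_m}{\gamma_n}-1\Big)K+(1-\chi)K .$$
The last term agrees on $D-D$ with a function in $C_c^\infty$. Hence $m^\beta F[\Pi_m\cap D]$ is negligible, by (12) and Lemmas A.1 and A.2.

By Lemma A.5, the matrix $M=F_\xi[\Pi_m\cap W]/m$ then satisfies $E\Psi_t(M)=o(nt)$, uniformly in $\xi$. By (8),
$$M=\sum_{k\in\Gamma}c_kv_kv_k^*,\qquad c_k=(2\pi)^d\varphi(\xi+k),\qquad v_k=(mL^d)^{-1/2}(e^{ik\cdot y})_{y\in\Pi_m\cap W}.$$
By (4) and (9), $|c_k|$ is bounded by $C(g/\gamma_n+f)$ throughout the lattice cell at $k$. So (13) gives, for large $n$,
$$s:=\sum_k\min(|c_k|,\eta t)\le C\eta^{1-p}nt,$$
with $C$ independent of $\xi$, $\eta$ and $\lambda$. The set $\Gamma_1=\{k:|c_k|>\eta t\}$ thus has at most $C\eta^{-p}n$ elements.

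Let $\Phi$ have columns $v_k$, $k\in\Gamma_1$, and let $\Delta={\rm diag}(c_k)_{k\in\Gamma_1}$. Since $E|v_k|^2=1$, we have $E\|M-\Phi\Delta\Phi^*\|_1\le s$. Each entry of $\Phi^*\Phi-I$ has mean zero and variance $1/(mL^d)$. Let $P$ be the spectral projection of $\Phi^*\Phi$ for $[1/2,\infty)$. Then
$$E\operatorname{rank}(I-P)\le4E\|\Phi^*\Phi-I\|_2^2\le C\eta^{-2p}n/\lambda .$$

Put $U=(\Phi^*\Phi)^{-1}P\Phi^*$, with the inverse taken on the range of $P$. Then $\|U\|^2\le2$ and $P\Delta P=U(\Phi\Delta\Phi^*)U^*$. Moreover, $\Delta-P\Delta P$ has rank at most $2\operatorname{rank}(I-P)$. Consequently
$$\sum_k\min(|c_k|,t)\le s+\Psi_t(\Delta)\le3s+2E\Psi_t(M)+2tE\operatorname{rank}(I-P).$$
Integrating over $\xi$ and dividing by $nt=t^{1-p}$ gives
$$\limsup_{n\to\infty}J_{t_n}(\varphi)\le C\eta^{1-p}+C\eta^{-2p}/\lambda .$$
Let $\lambda\to\infty$ and then $\eta\to0$. With (9), this proves the proposition. □

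*Proof.* (Theorem 2.3) Proposition 2.1 shows that (b) implies (a). Under (a), apply Proposition 2.2 and (5) to
$$g-\gamma f=\gamma(t)\big(g/\gamma(t)-f\big)+(\gamma(t)-\gamma)f .$$
This gives (b).

Statement (c) says that $o(t^{-p})$ singular values exceed $t$, or equivalently that $\Psi_t((K_{\rm tap}-\gamma K)[D])=o(t^{1-p})$. It follows from (b) by Lemma A.1 and (9).

Conversely, assume (c), and put $F=K_{\rm tap}-\gamma\chi K$ with $\chi$ as in Step 5. Applying Lemma A.1 to the smooth remainder gives $\Psi_t(F[D])=o(t^{1-p})$. The operator $F_\xi[W]$ has eigenvalues $(2\pi)^d(g-\gamma f_\chi)(\xi+k)$. Lemma A.5, integration over $\xi$ and (9) now give (b). □

## Appendix B: Spectral Calculations for Tapers

*Proof.* (Corollary 2.4) If $|\omega|>R$ and $|\xi|\le\epsilon R$ with $\epsilon\le1/2$, then $|f(\omega-\xi)-f(\omega)|\le C\epsilon f(\omega)$. Hence
$$\int_{|\omega|>R}|g-f|\le C\epsilon R^{-2\nu}+2\int_{|\xi|>\epsilon R}f_T .$$
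The left side is therefore $o(R^{-2\nu})$, and (6) and Proposition 2.1 apply. The last assertion follows by applying, in each coordinate direction $u_j$, the standard inequality
$$\int_{|\omega_j|>2/h}f_T\le h^{-1}\int_{-h}^h\big(1-T(ru_j)\big)\,dr .\qquad\square$$

The next lemma is classical in substance (Pitman, 1968).

**Lemma B.1.** *Let an isotropic correlation function have spectral measure $\mu$, and put $G(R)=\mu(|\omega|>R)$. Let $a>0$ not be an even integer.*

(i) *If $R^aG(R)\to c_1>0$, there is a PIT $b|x|^a$, and $b/c_1$ depends only on $a$ and $d$.*

(ii) *If there is a PIT of order $a$, then $cR^{-a}\le G(R)\le CR^{-a}$ for large $R$.*

*Proof.* (i) Choose the integer $k$ with $2k<a<2k+2$. Let $h$ be $\Omega_d$ minus its Taylor polynomial of degree $2k$. Like the corresponding remainder of the cosine, $h$ has constant sign, and $|h(u)|\le C\min(u^{2k},u^{2k+2})$. The functions $r^{-a}G(u/r)$ are bounded by $Cu^{-a}$ and tend to $c_1u^{-a}$ as $r\to0$. Hence
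$$r^{-a}\int h(r|\omega|)\,d\mu\to c_1a\int_0^\infty h(u)u^{-a-1}du\ne0 .$$

(ii) Take a central difference of order $2k>a$ and step $r$ at the origin. This gives
$$\int\sin^{2k}(r\omega_1/2)\,d\mu=bc_{a,k}r^a+o(r^a).$$
The constant $c_{a,k}$ is nonzero, because the left side is at least $cr^a$ for the measures in (i). Averaging over $r\in(0,1/R)$ gives $\mu(|\omega_1|>R)\le CR^{-a}$, and the upper bound follows by isotropy. The frequencies $|\omega|\le\epsilon/r$ then contribute at most $C\epsilon^{2k-a}r^a$ to the integral. For small $\epsilon$, this forces $G(\epsilon/r)\ge cr^a$. □

**Lemma B.2.** *Let $\varphi_1,\varphi_2\le Cf$ be isotropic probability densities such that*
$$\varphi_1/f=b_1+b_0\cos(\ell|\omega|)+o(1),\qquad \varphi_2/f\to b_2\qquad(|\omega|\to\infty).$$
*Let $F_2(\ell)$ be the correlation at distance $\ell$ under $\varphi_2$. Then*
$$(\varphi_1*\varphi_2)/f=b_1+b_2+b_0F_2(\ell)\cos(\ell|\omega|)+o(1).$$

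*Proof.* Write the convolution as
$$\int_{|\xi|\le|\omega-\xi|}\big[\varphi_1(\omega-\xi)\varphi_2(\xi)+\varphi_2(\omega-\xi)\varphi_1(\xi)\big]d\xi .$$
On this region $f(\omega-\xi)\le Cf(\omega)$. Let $\omega$ tend to infinity along the first axis. For fixed $\xi$, we have $f(\omega-\xi)/f(\omega)\to1$ and $|\omega-\xi|=|\omega|-\xi_1+o(1)$. Dominated convergence gives the result. □

**Lemma B.3.** *Under the Range Condition, $T$ is not efficient in each of the following cases:*

(i) *$J_t(g)\ge t^{-\epsilon}$ for some $\epsilon>0$ and all small $t$;*

(ii) *$g\ge c|\omega|^{-a-d}$ for large $|\omega|$, with $0<a<2\nu$;*

(iii) *$g/f=b_1+b_0\cos(\ell|\omega|)+o(1)$, with $b_0\ne0$ and $\ell>0$.*

*Proof.* By Proposition 2.2 and (5), efficiency implies $J_t(g)\le t^{-o(1)}$. This settles (i). In case (ii), $\int\min(g,t)\ge ct^{a/(a+d)}$ and $a/(a+d)<1-p$, so (i) applies.

In case (iii), consider the annulus $t^{-p}<|\omega|^d<2t^{-p}$, on which $f\ge ct$. There are constants $0<u_1<u_2$ such that, for small $t$, each of $\{g/f\le u_1\}$ and $\{g/f\ge u_2\}$ fills a fixed positive fraction of the annulus. Whatever the value of $\gamma(t)$, we have $|g/\gamma(t)-f|\ge cf$ on one of these sets. Hence $J_t(g/\gamma(t)-f)\ge c$, and Proposition 2.2 excludes efficiency. □

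*Proof.* (Theorem 2.5) Part (i) follows from Lemma B.1(ii) and Corollary 2.4.

*Part (iii).* Let $m_j$ be the mass of $f_T$ in the shell $j\le|\omega|<j+1$. By isotropy, for $j\ge1$ and $\omega$ in this shell,
$$g(\omega)\ge c\int_{|\xi-\omega|\le2}f_T(\xi)\,d\xi\ge cm_jj^{1-d}.$$
Let $R=\lceil t^{-1/(a+d-1)}\rceil$. For $j\ge R$, Lemma B.1 gives $m_j\le CR^{-a}\le Ctj^{d-1}$. Therefore
$$\int_{|\omega|\ge R}\min(g,t)\ge c\sum_{j\ge R}\min(m_j,tj^{d-1})\ge cR^{-a}.$$
The integral of $f$ over the same region is $O(R^{-2\nu})=o(R^{-a})$. So, for every fixed $\gamma\ge0$ and small $t$,
$$J_t(g-\gamma f)\ge c\,t^{\frac a{a+d-1}-\frac{2\nu}{2\nu+d}}.$$
The exponent is at most zero when $ad\le2\nu(d-1)$, and Theorem 2.3 then excludes validity. If the inequality is strict, Lemma B.3(i) excludes efficiency.

*Part (ii), the inefficient taper.* Take $T_0$ as in Section 3.1, with support in $D-D$. Multiplication by $T_0$ does not change a PIT. By Lemma B.2, the spectral density $g_0$ of $KT_0$ satisfies $g_0/f\to1$, so $g_0\le Cf$. We use $T=T_0T_1$ for a suitable correlation function $T_1$.

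If $a<2\nu$, let $T_1$ be Matérn with smoothness $a/2$. Then $g\ge c(1+|\omega|)^{-a-d}$, as in (4), and Lemma B.3(ii) applies.

If $a=2\nu$, give $T_1$ a spectral density proportional to $f(\omega)(1+\cos\ell|\omega|)$, with $\ell>0$ so small that $T_0$ is positive at distance $\ell$. Lemma B.2, with $\varphi_2=g_0$, shows that Lemma B.3(iii) applies.

In both cases, Lemma B.1(i) gives a PIT of order $a$.

*Part (ii), the valid taper.* In (7), $\rho_{j+1}/\rho_j\to1$, so the series has spectral tail asymptotic to $(R/\rho_0)^{-a}$. By Lemma B.1(i), we can choose $\rho_0$ so that (7) has the same PIT as the inefficient taper.

Let $\sigma_j$ be the uniform distribution on the sphere of radius $\rho_j$. Then
$$g-f=\sum_jw_j(g_0*\sigma_j-f). \tag{14}$$
Each $T_0(x)\Omega_d(\rho_j|x|)$ is an infinitely differentiable taper. By Corollary 2.4, $J_t$ of each term of (14) tends to zero. It remains to control the tail of the series uniformly in $t$.

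For $|\omega|>2\rho_j$, we have $g_0*\sigma_j\le Cf$. For the remaining frequencies, note that a ball of radius $r$ has $\sigma_j$-measure at most $C(r/\rho_j)^{d-1}$. Integrating the radial profile of $f$ against this bound gives
$$g_0*\sigma_j(\omega)\le C\rho_j^{1-d}\big(1+\big||\omega|-\rho_j\big|\big)^{-2\nu-1}.$$
Now use $\min(u,v)\le u^pv^{1-p}$, $(2\nu+1)p\ge1$ and $w_j\le C\rho_j^{-a}$. For all $t>0$,
$$\begin{aligned}
J_t\big(w_j(g_0*\sigma_j)1_{|\omega|\le2\rho_j}\big)&\le Ct^{p-1}\int_0^{\rho_j}\min\big(w_j(1+u)^{-2\nu-1},\,t\rho_j^{d-1}\big)du\\
&\le C\rho_j^{-ap+(d-1)(1-p)}\log(2+\rho_j)=:\epsilon_j .
\end{aligned}$$
The exponent is negative exactly when $ad>2\nu(d-1)$, and then $\sum\epsilon_j<\infty$. By (5), the terms $j>k$ of (14) contribute at most
$$\sum_{j>k}\epsilon_j+C\Big(\sum_{j>k}w_j\Big)^p$$
to $J_t(g-f)$. This tends to zero as $k\to\infty$. Hence $J_t(g-f)\to0$, and Proposition 2.1 applies. □

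*Proof.* (Corollary 3.1) Let $d=3$ and first take $\theta=1$. With $u(r)=rT(r)$ and $\rho=|\omega|$,
$$f_T(\omega)=\frac1{2\pi^2\rho}\int_0^1u(r)\sin(\rho r)\,dr .$$
For each taper in Table 1, the first nonzero even derivative of $u$ at 0 has order $a+1$. So does its first nonzero left derivative at 1. Repeated integration by parts gives
$$f_T(\omega)=\frac{(-1)^{(a+1)/2}}{2\pi^2\rho^{a+3}}\Big(u^{(a+1)}(0)-u^{(a+1)}(1)\cos\rho+O(1/\rho)\Big).$$
The pairs $\big(u^{(a+1)}(0),u^{(a+1)}(1)\big)/(a+1)!$ are $(-3/2,\,3/2)$, $(20,\,5)$ and $(-448/3,\,56/3)$. After rescaling to range $\theta$,
$$f_T(\omega)=c|\omega|^{-a-d}\big(1+\kappa\cos(\theta|\omega|)+o(1)\big), \tag{15}$$
with $\kappa$ as in Table 1. For $d=1,2$, the spectral density is a marginal of the three-dimensional one. By the Riemann–Lebesgue lemma, (15) then holds with $\kappa=0$.

If $2\nu<a$, Corollary 2.4 gives validity. If $2\nu>a$, (15) gives $g\ge c|\omega|^{-a-d}$ for large $|\omega|$, and Lemma B.3(ii) applies. If $2\nu=a$, Lemma B.2 gives
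$$g/f=1+b_1+b_1\kappa K(\theta)\cos(\theta|\omega|)+o(1),$$
where $b_1>0$ and $K(\theta)>0$ is the Matérn correlation at distance $\theta$. For $d\le2$ this is the Tail Condition, so $T$ is valid. For $d=3$, Lemma B.3(iii) shows that $T$ is not efficient. □
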